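# How Flat Can the Oracle Student Be? Sharp Łojasiewicz Exponents in LLM Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distilled student with nearly optimal return can be far from the oracle student, the best policy in its class. Hu, Zhang and Simchi-Levi proved that their algorithm IterCaL approaches the oracle in KL at rate $T^{-1/(4p)}$, where $p$ is an unquantified Łojasiewicz exponent. They asked how $p$ depends on the horizon $H$ and the student dimension $d$. We show that, for features drawn from a fixed finite set, the worst case is $p=\Theta(H^\varrho)$, where $\varrho$ is the rank of the set over the rationals. For quantized features this is $\Theta(H^d)$, attained with bounded logits. For unrestricted features it is $2^{\Theta(H)}$ already with one parameter, one target prompt and two tokens. On our instances, the convergence exponent of IterCaL is at most $2/p$, and the local minimax rate under one-bit reward feedback is $T^{-1/(2p-1)}$.

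## 1 Introduction

Distillation trains a small language model to imitate a larger one, often by minimizing reverse KL along the student's own answers [1, 9]. The student usually cannot represent the policy it imitates. The natural goal is then the oracle student, which maximizes regularized reward within the student class.

Hu, Zhang and Simchi-Levi [12] study this goal when the teacher is biased and rewards are available only on source prompts. After $T$ rounds, their algorithm IterCaL has expected return gap $O(T^{-1/4})$. A Łojasiewicz inequality turns this into an $O(T^{-1/(4p)})$ bound on the KL to the oracle. Their argument shows only that $p$ is finite, and they leave its dependence on horizon and dimension open.

The value of $p$ determines the strength of the guarantee. A well-specified student has $p=1$. For a misspecified student, one might hope that the entropy term in the KL keeps $p$ small. This leads to our question:

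*How flat can the distillation objective be at a unique oracle student, and how much does this slow its recovery?*

**Our contribution.** We determine the worst-case exponent, up to a factor independent of $H$, for every finite set of student features that affinely spans $\mathbb R^d$. It is $H^\varrho$, where $\varrho$ is the rational rank of the set. Rational features give $H^d$. In contrast, the scalar features $\{0,1,1/\sqrt2\}$ give $H^2$ with a single parameter. Without a fixed feature set, a scalar student can have an exponent exponential in $H$.

We then show that the exponent governs actual convergence. The worst-case decay exponent of IterCaL is $\Theta(H^{-\varrho})$, and the exponent $1/(4p)$ in [12] cannot be improved by more than a factor of eight. Changing the algorithm does not remove the dependence on $p$ if rewards are still observed through acceptance bits.

**Paper structure.** Section 2 recalls the model. Section 3 describes our instances. Section 4 bounds the exponent, and Section 5 derives convergence lower bounds. Section 6 discusses limitations. Related work and proofs are in the appendices.

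**Notation.** The norm $\|\cdot\|$ is Euclidean, and $e_i$ is a coordinate vector. For a polynomial or power series, $\|P\|_1$ is the sum of the absolute values of its coefficients. The positive constants $c,C$ may change between lines. They may depend on the instance unless stated otherwise, but never on $T$.

## 2 Model setup

We use the model of [12]. There are finitely many source prompts and $m$ target prompts. An answer has $H$ tokens from a finite vocabulary $\mathcal A$, padded if it ends early. A state $s$ is a prompt with an answer prefix. A reward $R\in[0,1]$, a positive reference policy $\pi_{\rm pre}$ and a weight $\lambda>0$ define the optimal answer law $\pi^\star\propto\pi_{\rm pre}e^{R/\lambda}$.

On legal tokens, the calibration and student policies are
$$\pi_w(a\mid s)\propto e^{w^\top\phi(s,a)},\qquad q_\theta(a\mid s)\propto e^{\theta^\top\phi_{\rm stu}(s,a)}.$$
All features have norm at most one. The student parameter lies in the ball $\Theta\subset\mathbb R^d$ of radius $B$. The calibration parameter lies in a compact convex subset $W$ of the ball of radius $B$ in $\mathbb R^D$. The teacher belongs to the calibration class.

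Write $\overline{\rm KL}$ for the KL between answer laws, averaged over target prompts, and put
$$C_w(\theta)=\lambda\,\overline{\rm KL}(q_\theta\|\pi_w).$$
An *instance* is a model satisfying the three assumptions of [12].

**Assumption 2.1.**

(a) There is $w^\star\in W$ with $\pi^\star=\pi_{w^\star}$ on all prompts.

(b) The cost $C_{w^\star}$ has a unique minimizer $\theta^\dagger$ in $\Theta$.

(c) Let $(s,a)$ be a uniformly chosen step of a teacher rollout on a uniform source prompt, and let $b$ be a uniform legal token at $s$. Then $z=\phi(s,a)-\phi(s,b)$ satisfies $\mathbb E[zz^\top]\succ0$.

The regularized return gap and the oracle KL are
$$\Delta(\theta)=C_{w^\star}(\theta)-C_{w^\star}(\theta^\dagger),\qquad \mathcal K(\theta)=\overline{\rm KL}(q_\theta\|q_{\theta^\dagger}).$$

**Definition 2.2 (Exponent and rank).** The exponent of an instance is
$$p^\star=\inf\{p\ge1:\ \Delta\ge c\,\mathcal K^p\text{ on }\Theta\text{ for some }c>0\}.$$
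A *dictionary* is a finite subset $\Phi$ of the unit ball whose affine span is $\mathbb R^d$. Its *rank* $\varrho$ is the dimension of the $\mathbb Q$-vector space spanned by $\Phi-\Phi$.

Thus $\varrho\ge d$, with equality if $\Phi\subset\mathbb Q^d$.

**IterCaL.** Round $t$ has three steps.

1. The algorithm queries one source answer and updates $w_{t-1}$ to $w_t$. It uses the reward only through a Bernoulli acceptance bit of mean $e^{(R-1)/\lambda}$. It uses the student only to sample a token at a source state.
2. It forms the gradient candidate $\operatorname{Proj}_\Theta(\theta_{t-1}-\alpha\widehat g_t)$. Here $\widehat g_t$ averages $t+1$ independent, uniformly bounded, unbiased estimates of $\nabla C_{w_t}(\theta_{t-1})$. The constant $\alpha$ satisfies $\|\nabla^2C_w\|_{\rm op}\le1/(2\alpha)$ on $\Theta$.
3. It draws a second candidate uniformly from $\Theta$. Each candidate $\vartheta$ is scored by averaging $\lambda\log(q_\vartheta/\pi_{w_t})$ over $t+1$ fresh target rollouts of $q_\vartheta$. The candidate with the smaller score becomes $\theta_t$.

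We use three results from [12]. Their main theorem gives $\mathbb E\mathcal K(\theta_T)=O(T^{-1/(4p)})$ for every $p$ admissible in Definition 2.2. Their calibration lemma gives
$$\mathbb E\|w_t-w^\star\|^2\le C/t,\qquad \|w_t-w_{t-1}\|\le C/t,\tag{1}$$
with $C$ independent of the reward. Their proposition on calibration covariance shows that, for $w^\star$ interior to $W$,
$$\sqrt t\,(w_t-w^\star)\Rightarrow\mathcal N(0,\Sigma)\quad\text{with }\Sigma\succ0.\tag{2}$$

## 3 Construction

Our instances have tokens $\pm1$ and fixed length. A token has *half-logit* $y$ if its mean is $\tanh y$. The KL between token laws with half-logits $y$ and $y'$ is
$$\psi(y)-y'\tanh y+\log\cosh y',\qquad \psi(y):=y\tanh y-\log\cosh y.\tag{3}$$
In terms of the mean, $\psi(y)=\mathcal I(\tanh y)$, where
$$\mathcal I(u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)},\qquad\|\mathcal I\|_1=\log2.$$

We split each answer into two blocks. The student parameter affects only the first block. In the second block, the student is uniform and $\pi^\star$ is not, which charges a prescribed cost for the first block.

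A *probe* consists of student features at the first $h$ positions of the target answers and a real function $g$ of the prompt and $a_{1:h}$. Let $y_i$ be the student's half-logit at position $i$. With $\mathbb E_\theta$ averaging over target prompts and student answers, define
$$G(\theta)=\mathbb E_\theta\Big[\sum_{i\le h}\psi(y_i)+g\Big],\qquad \ell(\theta)=\mathbb E_\theta[a_{1:h}],\qquad\kappa=\log\cosh(B/2).$$

**Lemma 3.1.** Suppose $H>h$ and $(H-h)\kappa\ge\max g-\min g$. Let $D=h+1$, let $W$ be the full ball, and fix any $\lambda>0$ and any teacher parameter. The probe extends to a family of models, indexed by small $\delta\in\mathbb R^h$, that differ only in their rewards $R_\delta\in[1/4,3/4]$. They satisfy Assumption 2.1(a) and (c), with true parameter $w^\delta=(\delta,B/2)$. Moreover,
$$C_{w^\delta}(\theta)=\lambda\big(G(\theta)-\delta^\top\ell(\theta)\big)+\mathrm{const}(\delta),\qquad |R_\delta-R_{\delta'}|\le2\lambda H\|\delta-\delta'\|.\tag{4}$$
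The extension needs no new student feature vectors, and every student is uniform on the single source prompt.

**Definition 3.2 (Valley instance).** Let $p\ge2$ be an integer. An analytic function $f$ is *$p$-flat* if:

- $f(\theta)\ge c\|\theta\|^{2p}$ on $\Theta$;
- $f(\theta(s))=O(s^{2p})$ along an analytic curve with $\theta(0)=0$ and $\theta'(0)\ne0$;
- $\nabla^2f(0)$ has rank at least $d-1$.

The model with $\delta=0$ is a *valley instance of order $p$* if $G-G(0)$ is $p$-flat and both $\ell$ and its derivative at $0$ are injective.

A valley instance has the unique interior oracle $\theta^\dagger=0$. For policies $q,q'$ with mean vectors $\ell(q),\ell(q')$, Pinsker's inequality gives
$$\overline{\rm KL}(q\|q')\ge\|\ell(q)-\ell(q')\|^2/(2h).\tag{5}$$
Together with smoothness, this shows $\mathcal K(\theta)\asymp\|\theta\|^2$. Hence $p^\star=p$.

**Polynomial probes.** Choose $\phi_0,\dots,\phi_r\in\Phi$, and put $b_i=(\phi_i-\phi_0)/2$ and $u_i=\tanh(b_i^\top\theta)$. Let $P(u)$ have degree at most $n$ in each variable. Take $m=1$, and for each $i$ generate $n$ tokens with the feature pair $(\phi_i,\phi_0)$. Obtain $g$ from $nP$ by replacing each power $u_i^j$ with the product of the first $j$ tokens in group $i$. By independence,
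$$h=nr,\qquad G=n\Big(\sum_i\mathcal I(u_i)+P(u)\Big),\qquad\max g-\min g\le2n\|P\|_1.\tag{6}$$

The obstacle is the entropy term. Subtracting its Taylor polynomial cancels it only to order about $n$. We will cancel it to order about $n^r$ along a curve, while keeping the origin as the unique global minimizer.

## 4 Theoretical guarantee

Our main theorem determines the horizon dependence for every dictionary.

**Theorem 4.1.** Let $\Phi$ be a dictionary of rank $\varrho$, and consider instances whose student features lie in $\Phi$.

(a) Every instance satisfies $p^\star\le CH^\varrho$, where $C$ depends only on $\Phi$ and $|\mathcal A|$.

(b) For each $H\ge5\varrho^2$ and all sufficiently large $B$, there is a valley instance with $m=1$ and order at least $(H/(3\varrho^2))^\varrho$.

(c) For every $B>0$, integer $k\ge2$ and $H\ge(2+36/\kappa)kd$, there is a valley instance with $m=1$ and order exactly $k^d$.

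Part (a) is uniform in the prompts, rewards, $B$, $D$ and $\lambda$. It allows the oracle to lie on the boundary of $\Theta$. For rational dictionaries, parts (a) and (c) give $\Theta(H^d)$ at every fixed $B$. Taking $k=2$ gives exponent $2^d$ at a horizon linear in $d$.

**Unrestricted features.** The polynomial bound depends on reusing the same feature vectors across prefixes. Without this restriction, the number of prefixes becomes the relevant quantity.

**Theorem 4.2.** Fix $B>0$ and consider fixed-length instances with $d=1$ and two tokens. Put $H_0=2+\lceil66/\kappa\rceil$.

(a) Every instance satisfies $p^\star\le(m2^H)^C$, where $C$ depends only on $B$.

(b) If $H\ge H_0$, there is a valley instance of every integer order $p\ge2$ with $64p^4\le m2^{H-H_0}$.

Thus the worst case for one target prompt is $2^{\Theta(H)}$. Letting $m$ grow shows that no general bound in terms of $H$, $d$, $B$ and $|\mathcal A|$ exists.

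## 5 A Lower Bound for Oracle-Student Recovery

A large exponent weakens the upper bound in [12], but this alone does not imply slow convergence. We first show that IterCaL is slow on each fixed valley instance.

**Theorem 5.1.** On a valley instance of order $p\ge3$, for every teacher and initial student, IterCaL satisfies
$$\limsup_{T\to\infty}\ T^{2/p}\,\mathbb E\mathcal K(\theta_T)>0.$$

Call $\sup\{\chi:\mathbb E\mathcal K(\theta_T)=O(T^{-\chi})\}$ the *decay exponent*. It is at least $1/(4p^\star)$ on every instance by [12], and at most $2/p^\star$ on those in Theorem 5.1. Theorem 4.1 therefore has the following consequence.

**Corollary 5.2.** Fix a dictionary of rank $\varrho$ and an upper bound, at least two, on the vocabulary size. As $H\to\infty$, the infimum of IterCaL's decay exponent over instances of horizon $H$ is $\Theta(H^{-\varrho})$. For a rational dictionary it is $\Theta(H^{-d})$ at every fixed $B$.

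We next allow other algorithms. A *one-bit learner* knows the model except for the reward and true parameter. It makes $T$ adaptive source queries and observes a fresh acceptance bit for each. It has unlimited computation and target rollouts, and may return any policy. This class includes IterCaL with arbitrary schedules and its calibrate-then-learn variant.

**Theorem 5.3.** Fix a valley instance of order $p$. Let $\mathcal N_T$ consist of the models of Lemma 3.1 with $\|\delta\|\le T^{-1/2}$ that satisfy Assumption 2.1. Write $\theta^\dagger_\delta$ for their oracles. For all large $T$,
$$\inf_{\text{one-bit }\widehat q}\ \sup_{\delta\in\mathcal N_T}\ \mathbb E_\delta\,\overline{\rm KL}(\widehat q\,\|\,q_{\theta^\dagger_\delta})\asymp T^{-1/(2p-1)}.$$

The lower bound also holds for a noisy binary verifier with mean $R$. Some restriction on feedback is necessary, since reading the exact rewards of all the finitely many source answers determines $w^\star$.

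## 6 Discussion

The return-gap exponent of IterCaL is independent of the model, whereas its oracle-KL exponent can be as small as a constant times $H^{-d}$. This happens with a unique interior oracle, bounded logits, quantized features and exact calibration transfer. A substantially faster guarantee for recovering the policy therefore needs an additional assumption, such as curvature at the oracle.

Our instances are finely tuned, and we make no claim about typical language models. Three gaps remain. The dependence of the constants in Theorem 4.1 on $d$ is not matched. When $\varrho>d$, our $H^\varrho$ lower bound lets $B$ grow with $H$. Finally, our upper bound for unrestricted features covers only scalar students with two tokens.

## References

[1] R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. ICLR, 2024.

[2] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

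[3] G. Binyamini and D. Novikov. Multiplicities of Noetherian deformations. arXiv:1406.5959.

[4] S. Chatterjee, J. Duchi, J. Lafferty and Y. Zhu. Local minimax complexity of stochastic convex optimization. NeurIPS, 2016.

[5] R. Ellis and C. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* 44, 1978.

[6] A. Gabrielov. Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality. *Selecta Math.* 1, 1995.

[7] A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, 2004.

[8] G.-M. Greuel, C. Lossen and E. Shustin. *Introduction to Singularities and Deformations*. Springer, 2007.

[9] Y. Gu, L. Dong, F. Wei and M. Huang. MiniLLM: Knowledge distillation of large language models. ICLR, 2024.

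[10] J. Gwoździewicz. The Łojasiewicz exponent of an analytic function at an isolated zero. *Comment. Math. Helv.* 74, 1999.

[11] H. Hironaka. Subanalytic sets. In *Number Theory, Algebraic Geometry and Commutative Algebra*, 1973.

[12] H. Hu, Y. Zhang and D. Simchi-Levi. Iterative calibration and learning: Mitigating teacher bias in LLM distillation without target-domain reward feedback. arXiv:2609.17474, 2026.

[13] J. Kollár. An effective Łojasiewicz inequality for real polynomials. arXiv:math/9904161, 1999.

[14] H. Liu, C.-Y. Wei and J. Zimmert. Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844, 2026.

[15] J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[16] J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. arXiv:2110.07409, 2021.

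[17] Y. Xu, Y. Yuan and R. Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.

## A Related Work

**Distillation and policy optimization under misspecification.** The closest work is [12], which proves that $p^\star$ is finite. We know of no earlier quantitative bound on its worst-case value. Liu, Wei and Zimmert [14] and Xu, Yuan and Zhan [17] prove oracle inequalities for reverse and forward KL, respectively. These control divergence from the teacher rather than from the best student. Mei et al. [15] prove Łojasiewicz inequalities for tabular softmax policies. Müller and Montúfar [16] study the algebraic degree of policy optimization in partially observed problems.

**Effective Łojasiewicz inequalities.** A polynomial of degree $n$ in $d$ variables has growth exponent at most $(n-1)^d+1$ at a strict minimum [10]. The chain of equations in Lemma C.1 is the classical example showing that the order $n^d$ is necessary; see [13, Example 1]. Our addition is to realize it in the presence of entropy, with small coefficients. The division argument follows the proof of the Grauert–Hironaka division theorem; see [8].

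Counting points on a polar curve, as in Lemma C.4, is the method of [6, 10, 13]. Gabrielov [6] treats Pfaffian functions, and Binyamini and Novikov [3] treat Noetherian functions. A direct application of [6] loses a factor of $H$ for every function in the Pfaffian chain. We remove these factors by counting on a ramified cover.

**Degenerate minima.** High-order minima of mean-field free energies appear in Ellis and Newman [5]. The relation between flatness and local minimax rates is known in stochastic convex optimization [4]. Theorem 5.3 adapts that two-point reasoning to our instances.

## B Mathematical Tools

Holomorphic functions $f_1,\dots,f_r$ on a domain in $\mathbb C^n$ form a *Pfaffian chain of degree $\alpha_0$* if each $\partial f_j/\partial y_i$ is a polynomial of degree at most $\alpha_0$ in $y,f_1,\dots,f_j$.

**Lemma B.1** (Gabrielov [6, Theorem 2.1]; see [7, Section 4]). For $i=1,\dots,n$, let $F_i(y,\varepsilon)$ be a polynomial of degree at most $\beta_i$ in $y,f_1,\dots,f_r$, with coefficients holomorphic in $\varepsilon$. The number of isolated solutions of $F_1=\dots=F_n=0$ that converge to a given point as $\varepsilon\to0$ is at most
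$$2^{r(r-1)/2}\beta_1\cdots\beta_n\big(\min\{n,r\}\alpha_0+\beta_1+\dots+\beta_n-n+1\big)^r.$$
The limit point need not be an isolated solution at $\varepsilon=0$.

**Lemma B.2** (Curve selection [11]; see also [2]). If $0$ lies in the closure of a subanalytic set $\Gamma$, there is an analytic curve $x(s)$ with $x(0)=0$ and $x(s)\in\Gamma$ for small $s>0$.

**Lemma B.3.** A $p$-flat function equals $x_1^{2p}+x_2^2+\dots+x_d^2$ in suitable analytic coordinates at $0$.

Indeed, the analytic Morse lemma with parameters gives the form $f_1(x_1)+x_2^2+\dots+x_d^2$. The two growth conditions force $f_1$ to have order $2p$ and positive leading coefficient.

## C Proofs in Section 4

We state five lemmas and then prove the two theorems. The lemmas are proved in Appendix D. The first three cancel the entropy term. As before, $u_i=\tanh(b_i^\top\theta)$.

**Lemma C.1.** Let $b_1,\dots,b_d$ be a basis of $\mathbb R^d$, and let $k\ge2$. There is a polynomial $P$, of degree at most $2k$ in each variable and with $\|P\|_1\le9d$, such that $\sum_i\mathcal I(u_i)+P(u)$ is $k^d$-flat for every $B$.

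**Lemma C.2.** Let $b_1,\dots,b_\varrho$ be independent over $\mathbb Q$ and span $\mathbb R^d$, and let $k\ge1$. There is a polynomial $P$, of total degree at most $2k\varrho+2$, such that $\sum_i\mathcal I(u_i)+P(u)$ is $(k+1)^\varrho$-flat for every $B$.

**Lemma C.3.** For each integer $p\ge2$, there are numbers $z_j\in(0,1]$ and $g_j\in[-33,33]$, and positive integers $N_j$ with $\sum_jN_j\le64p^4$, such that
$$\sum_jN_j\big[2\psi(\sqrt{z_j}\,x)+g_j\tanh^2(\sqrt{z_j}\,x)\big]=cx^{2p}+O(x^{2p+2}),\qquad c>0.$$

The next lemma converts a growth exponent into a count of complex solutions.

**Lemma C.4.** Let $f\ge0$ be analytic near $0\in\mathbb R^d$, with an isolated zero at $0$. There are $\nu>0$, a matrix $S\succ0$ and a holomorphic arc $(x(s),\mu(s))\in\mathbb C^{d+1}$ with $x(0)=0$ that have the following properties. First, $f(x)\ge c\|x\|^\nu$ for small real $x$. Second, for small $\varepsilon\ne0$, the system
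$$\nabla f(x)=\mu Sx,\qquad f(x)=\varepsilon\tag{7}$$
has at least $\nu$ distinct isolated solutions on the arc, whose parameters $s\neq0$ tend to $0$ with $\varepsilon$.

For unrestricted scalar features, we bound the order of vanishing directly.

**Lemma C.5.** In the setting of Theorem 4.2, $\Delta$ vanishes at $\theta^\dagger$ to order at most $(m2^H)^C$, where $C$ depends only on $B$.

**Proof of Theorem 4.1.** We begin with (a). Constants in degree and solution counts depend only on $\Phi$ and $|\mathcal A|$.

*Algebraic form of the objective.* Let $b_1,\dots,b_\varrho$ be a $\mathbb Z$-basis of the group generated by $\Phi-\Phi$, and put $\zeta_i=e^{b_i^\top\theta}$. A common translation of the features does not change the student. We may therefore assume that each feature is a nonnegative integer combination of the $b_i$.

Every softmax normalizer then belongs to a fixed finite list of polynomials $Z_1,\dots,Z_k$ in $\zeta_1,\dots,\zeta_\varrho$. Put
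$$r=\varrho+k,\qquad\zeta_{\varrho+j}=1/Z_j,\qquad L_l=\log\zeta_l\quad(l\le r).$$
A token probability is a monomial of degree at most $C$ in $\zeta$, and its logarithm is linear in $L$. Thus $\Delta$ is a polynomial of degree at most one in $L$ and at most $CH$ in $\zeta$. The remaining data of the instance affect only its coefficients.

*A chart at the oracle.* If $\theta^\dagger$ is interior, set $\vartheta(x)=\theta^\dagger+x$. Otherwise, take orthonormal coordinates with $\theta^\dagger=Be_d$ and set
$$\vartheta(x)=\big(x_1,\dots,x_{d-1},\sqrt{B^2-x^\top x}\big).$$
In both cases, $\vartheta$ maps small neighborhoods of $0$ onto relative neighborhoods of $\theta^\dagger$ in $\Theta$. The function $f=\Delta\circ\vartheta$ is nonnegative with an isolated zero at $0$, so Lemma C.4 applies.

Let $\xi=(B^2-x^\top x)^{-1/2}$. Then $\vartheta$ is a polynomial of degree at most three in $(x,\xi)$. The derivatives of $\xi$, $L_l$ and $\zeta_l$ with respect to $x$ are polynomials of degree at most $C$ in $(x,\xi,\zeta)$. Hence $f$ and its first derivatives are polynomials of degree at most $C$ in $(x,\xi,L)$ and at most $CH$ in $\zeta$.

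Now regard $v=(x,\xi,L,\mu)$ as $n=d+r+2$ independent variables, with $\zeta_l=e^{L_l}$. Write (7) using these polynomials and add the equations
$$\xi^2(B^2-x^\top x)=1,\qquad L_i=b_i^\top\vartheta\quad(i\le\varrho),\qquad\zeta_{\varrho+j}Z_j=1\quad(j\le k).\tag{8}$$
By the implicit function theorem, (8) locally forces $\xi$ and $L$ to be the original functions of $x$. The arc therefore lifts to an arc $v(s)$ carrying at least $\nu$ isolated solutions of the $n$ equations (7) and (8).

*Counting on a ramified cover.* Choose $a\in\mathbb C$ so that none of the functions $v_i(s)-v_i(0)-af(x(s))$ vanishes identically. Each $i$ excludes at most one value of $a$. Substitute
$$v_i=v_i(0)+a\varepsilon+y_i^H,\qquad i=1,\dots,n.$$
At each of our solutions, every $y_i^H$ is nonzero for small $\varepsilon\ne0$. The new system thus has at least $\nu H^n$ isolated solutions tending to $y=0$.

Each $\zeta_l$ becomes a function of $\varepsilon$ times one of the functions $\exp(y_i^H)$. These $r$ functions form a Pfaffian chain of degree $H$. The last $k$ equations in (8) involve only $\zeta$, so they still have degree at most $C$. The other $n-k$ equations have degree at most $CH$. Lemma B.1 gives
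$$\nu H^n\le CH^{n-k}H^r=CH^{n+\varrho}.$$
Hence $\nu\le CH^\varrho$.

Since $\mathcal K(\vartheta(x))=O(\|x\|^2)$, we get $\Delta\ge c\mathcal K^{\nu/2}$ near the oracle. Compactness and uniqueness extend this to $\Theta$, which proves (a).

*Lower bounds.* For (b), fix $\phi_0\in\Phi$ and choose $b_i=(\phi_i-\phi_0)/2$, $i\le\varrho$, independent over $\mathbb Q$. They span $\mathbb R^d$. Let $k\ge1$ be maximal with $\varrho(2k\varrho+2)<H$. Maximality gives $k+1\ge H/(3\varrho^2)$. Use the polynomial of Lemma C.2 in (6), with $n=2k\varrho+2$. Lemma 3.1 applies once $B$ is large enough.

For (c), choose the $b_i$ to be a real basis and use Lemma C.1 with $n=2k$. Then $h=2kd$ and $\max g-\min g\le36kd$, so Lemma 3.1 applies under the stated condition on $H$.

In both cases the coordinates of $\ell$ are the $u_i$. Thus $\ell$ and its derivative are injective. ∎

**Proof of Theorem 4.2.** Part (a) follows from Lemma C.5, the bound $\mathcal K(\theta)=O(|\theta-\theta^\dagger|^2)$, and uniqueness.

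For (b), let the student generate the first $H-H_0$ tokens uniformly. This gives at least $64p^4$ equally likely prompt–prefix pairs. Take the data of Lemma C.3. On $N_j$ of these pairs, append two tokens with student features $\pm\epsilon\sqrt{z_j}$, and let $g$ be $g_j$ times their product. On the remaining pairs, append two uniform tokens and set $g=0$.

Then $G$ is a positive multiple of the sum in Lemma C.3 at $x=\epsilon\theta$. It is $p$-flat for small enough $\epsilon>0$. The last coordinate of $\ell$ has positive derivative everywhere. Finally, $\max g-\min g\le66$ and $H-h=\lceil66/\kappa\rceil$, so Lemma 3.1 applies. ∎

## D Proofs of the Supporting Lemmas

**Proof of Lemma 3.1.** At target position $i\le h$, set $\phi(s,a)=ae_i$. At later target positions, set $\phi(s,a)=a\upsilon e_{h+1}$, where $\upsilon\in[0,1]$ solves
$$(H-h)\log\cosh(B\upsilon/2)=g-\min g.$$
On the source prompt, use $ae_i$ at positions $i\le h+1$ and zero afterwards. The matrix in Assumption 2.1(c) is then $(2/H)I$ for every teacher.

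Outside the probe, give both tokens the same student feature, chosen from those already used. The chain rule and (3) give the first part of (4).

Choose any reward $R_0$ with values in $[1/3,2/3]$, and set
$$\pi_{\rm pre}\propto\pi_{w^0}e^{-R_0/\lambda},\qquad R_\delta=R_0+\lambda\log(\pi_{w^\delta}/\pi_{w^0}).$$
The optimal law for $R_\delta$ is $\pi_{w^\delta}$. Token log-probabilities are $2$-Lipschitz in $w$. This gives the second part of (4), and keeps $R_\delta$ in $[1/4,3/4]$ for small $\delta$. ∎

**Proof of Lemma C.1.** Put $r_i=u_i^k-u_{i+1}/2$, with $u_{d+1}=0$. Call a polynomial *reduced* if it has degree less than $k$ in each variable.

Let $f$ be a power series with $\|f\|_1<\infty$. Sorting its monomials gives $f=f_0+\sum_iu_i^kf_i$, with $f_0$ reduced and $\sum_{i\ge0}\|f_i\|_1=\|f\|_1$. Therefore
$$f=f_0+\sum_ir_if_i+\tilde f,\qquad\tilde f=\tfrac12\sum_iu_{i+1}f_i,\qquad\|\tilde f\|_1\le\tfrac12\|f\|_1.$$
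Iterating and summing the geometric series gives
$$f=A+\sum_ir_iQ_i,\qquad A\text{ reduced},\qquad\|A\|_1+\sum_i\|Q_i\|_1\le2\|f\|_1.$$

Apply this to $f=\sum_i\mathcal I(u_i)$ and then to each $Q_i$. We obtain
$$f=A+\sum_ir_iA_i+\sum_{i,j}r_ir_jQ_{ij},\qquad\sum_i\|A_i\|_1+\sum_{i,j}\|Q_{ij}\|_1\le2\sum_i\|Q_i\|_1,$$
with every $A_i$ reduced. Define
$$M_i=\tfrac12\sum_j\big(\|Q_{ij}\|_1+\|Q_{ji}\|_1\big),\qquad P=-A-\sum_ir_iA_i+\sum_i(M_i+1)r_i^2.$$
The polynomial $P$ has degree at most $2k$ in each variable. Since $\|r_i\|_1\le3/2$,
$$\|P\|_1\le\|A\|_1+\tfrac92\sum_i\|Q_i\|_1+\tfrac94d\le(9\log2+\tfrac94)d<9d.$$
On $[-1,1]^d$ we have $|\sum r_ir_jQ_{ij}|\le\sum M_ir_i^2$. Hence
$$\sum_ir_i^2\le f+P\le\sum_i(2M_i+1)r_i^2.$$

It remains to check flatness. Let $\rho=\max_i|r_i|$. Applying $|u_i|^k\le\rho+|u_{i+1}|$ for $i=d,\dots,1$ gives $\|u\|^{k^d}\le C\rho$. Also, $\|u\|\ge c\|\theta\|$ on $\Theta$. Along the curve $u_1=s$, $u_{i+1}=2u_i^k$ $(i<d)$, the first $d-1$ functions $r_i$ vanish and $r_d=O(s^{k^d})$. Finally, $r_1,\dots,r_{d-1}$ have independent differentials at $0$, which gives the Hessian rank. ∎

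**Proof of Lemma C.2.** Put $p=(k+1)^\varrho$ and $K=k\varrho$. Choose $\omega\in\mathbb R^d$ so that the numbers $b_i^\top\omega$ are independent over $\mathbb Q$. This excludes only countably many hyperplanes. Taylor expansion along $\theta=s\omega$ defines a ring homomorphism
$$\mathbb R[u_1,\dots,u_\varrho]\longrightarrow\mathbb R[s]/(s^p).$$
Let $J$ be its kernel.

Consider the $p$ polynomials $\prod_i(1+u_i)^{j_i}(1-u_i)^{k-j_i}$ with $0\le j_i\le k$. On the line, they equal a common nonvanishing factor times $\exp(2s\sum_ij_ib_i^\top\omega)$. These frequencies are distinct. By the Vandermonde determinant, polynomials of degree at most $K$ already map onto $\mathbb R[s]/(s^p)$.

Let $r_1,\dots,r_M$ be a basis of the elements of $J$ of degree at most $K+1$. Modulo these, every monomial of degree $K+1$ reduces to degree at most $K$. By induction, every polynomial has the form
$$A+\sum_jr_jQ_j,\qquad\deg A\le K.\tag{9}$$
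If the polynomial lies in $J$, so does $A$. Thus the $r_j$ generate $J$.

Put $V=\sum_jr_j^2$. Every element of $J$ is $O(\sqrt V)$ on $[-1,1]^\varrho$. Since $u_i^p\in J$, we have $\|u\|^{2p}\le CV$ there.

On this cube, $f=\sum_i\mathcal I(u_i)$ is a polynomial plus $O(\|u\|^{2p})$. Apply (9) to that polynomial and then to its coefficients $Q_j$. This gives $A,A_j$ of degree at most $K$ with
$$\Big|f-A-\sum_jr_jA_j\Big|\le C_0V.$$
Set $P=-A-\sum_jr_jA_j+(C_0+1)V$. Then $\deg P\le2K+2$ and $V\le f+P\le(2C_0+1)V$.

We have $V\ge c\|\theta\|^{2p}$ on $\Theta$, and $V=O(s^{2p})$ on the line. Since $u_1$ has a simple zero on the line, $J$ contains an element $u_i-\chi_i(u_1)$ for each $i$, with $\chi_i$ a polynomial. Its gradient in $\theta$ at $0$ is
$$b_i-\frac{b_i^\top\omega}{b_1^\top\omega}\,b_1.$$
These vectors span $\omega^\perp$, so the Hessian has rank at least $d-1$. ∎

**Proof of Lemma C.3.** We express $\psi$ through dilates of $\tanh^2$, discretize, and then choose multiplicities that keep the coefficients bounded.

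*A moment representation.* Let $\Lambda_l=\sum_{n\text{ odd}}n^{-2l}$. The partial fraction expansion of $\tanh$ gives
$$\tanh x=\sum_{l\ge1}\gamma_lx^{2l-1},\qquad\gamma_l=2(-1)^{l-1}(2/\pi)^{2l}\Lambda_l.$$
Write $\psi(x)=\sum\psi_lx^{2l}$ and $\tanh^2x=\sum\tau_lx^{2l}$. From $\psi'=x\tanh'$ and $\tanh^2=1-\tanh'$, we get $\tau_l\neq0$ and
$$\frac{\psi_l}{\tau_l}=\frac{\pi^2}4\cdot\frac{2l-1}{2l(2l+1)}\cdot\frac{\Lambda_l}{\Lambda_{l+1}}.$$

Sequences $\int_0^1z^{l-1}d\nu(z)$ form a Banach algebra under termwise multiplication, normed by the total variation of the signed measure $\nu$. The middle factor above has density $\sqrt z-\frac12$, so its norm is at most $1/2$. The sequence $\Lambda_l$ has norm $\pi^2/8$. The sequence $\Lambda_{l+1}-1$ has norm $\pi^4/96-1<0.02$, so $1/\Lambda_{l+1}$ has norm below $1.03$. Hence $\psi_l/\tau_l=\int z^{l-1}d\nu$ for a measure of total variation at most $2$.

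*Discretization.* Let $J=4p^2$ and $z_j=j/J$ for $1\le j\le J$. If $\deg Q<p$, Markov's inequality gives $\sup_{[0,1]}|Q'|\le2p^2\sup_{[0,1]}|Q|$. It follows that $\sup_{[0,1]}|Q|\le2\max_j|Q(z_j)|$.

The functional $Q\mapsto\int Q(z_jz)\,d\nu(z)$ thus has norm at most $4$ for the maximum norm on the grid. By Hahn–Banach, there is a matrix $M$ with
$$\sum_i|M_{ij}|\le4,\qquad\sum_iM_{ij}z_i^{l-1}=\frac{\psi_l}{\tau_l}z_j^{l-1}\quad(1\le l\le p).$$

*Multiplicities.* Let $|M|$ be the entrywise absolute value, and put $\omega=\sum_{n\ge0}(|M|/8)^n\mathbf1$. Then
$$\omega_j\ge1,\qquad\sum_j\omega_j\le2J,\qquad|M|\omega\le8\omega.$$
Set $N_j=\lceil\omega_j/z_j\rceil$. We have $\omega_j\le N_jz_j\le2\omega_j$, so $\sum_jN_j\le4J^2=64p^4$. The numbers
$$g_i=-\frac2{N_iz_i}\sum_jM_{ij}N_jz_j$$
satisfy $|g_i|\le32$ and $\sum_jN_jz_j^l(2\psi_l+g_j\tau_l)=0$ for $1\le l\le p$.

The matrix $(N_jz_j^l)_{l\le p,\,j\le J}$ has rank $p$. We can therefore change each $g_j$ by at most one so that the sums with $l<p$ remain zero and the sum with $l=p$ becomes positive. ∎

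**Proof of Lemma C.4.** On $\{x\ne0,\mu\ne0\}$, the derivative of $\nabla f(x)-\mu Sx$ with respect to the symmetric matrix $S$ is onto. By the parametric Sard theorem, we can fix $S\succ0$ so that $0$ is a regular value of $(x,\mu)\mapsto\nabla f(x)-\mu Sx$ on this set.

The small nonzero points that minimize $f$ on their level set of $x^\top Sx$ form a subanalytic set accumulating at $0$. Lemma B.2 gives a curve $x(s)$ in this set. Let $a$ and $b$ be the orders of $f(x(s))$ and $x(s)$ at $0$, and put $\nu=a/b$. Every small level set meets the curve, so $f(x)\ge c\|x\|^\nu$.

Lagrange's condition gives $\nabla f(x(s))=\mu(s)Sx(s)$, with $\mu=x^\top\nabla f/(x^\top Sx)$. This function of $s$ is meromorphic. It is bounded for small real $s$ because $\nabla f(0)=0$, so it is holomorphic at $0$. It is not identically zero, since $f(x(s))$ is nonconstant.

For small $s>0$, the first $d$ equations of (7) have a Jacobian of rank $d$, with kernel spanned by $(x'(s),\mu'(s))$. The derivative of $f$ in this direction is nonzero. Thus the full Jacobian determinant of (7) is nonzero there. By analyticity, it is nonzero for all small complex $s\ne0$.

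The equation $f(x(s))=\varepsilon$ has $a$ distinct small roots, and $s\mapsto x(s)$ is at most $b$-to-one near $0$. This yields at least $a/b$ isolated solutions. ∎

**Proof of Lemma C.5.** The objective has logarithmic branch points. A zero of very high order would make two of its branches small, but their difference is a sum of prefix probabilities, which cannot be too small. Constants here depend only on $B$.

Put $N=m2^H$, which bounds the number of nonterminal target states. Let $c_s\theta$ and $y_s$ be the half-logits of the student and $\pi^\star$ at $s$, so $|c_s|\le1$ and $|y_s|\le B$. By uniqueness, some $c_s$ is nonzero. Rescale the variable so that $\max_s|c_s|=1$. The oracle is then a point $z^\dagger\in[-B,B]$.

By (3), $F=\Delta/\lambda$ has the form
$$F(z)=\sum_s\mu_s(z)\big[(c_sz-y_s)\tanh(c_sz)-\log\cosh(c_sz)+\log\cosh y_s\big]-F_0.$$
Here $0\le F_0\le4BH$. The reach probability $\mu_s$ is $1/m$ times a product of fewer than $H$ factors $(1\pm\tanh(c_{s'}z))/2$.

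*Two branches.* All zeros of the functions $\cosh(c_sz)$ are imaginary, with modulus at least $\pi/2$. The segment $[i\pi/2,i\pi]$ contains at most $N$ of them, including $i\pi/2$. It therefore contains a point $z_0$ at distance at least $\eta=\pi/(4N)$ from every zero. Define the simply connected domains
$$\Omega_\pm=\{|z|<B+10\}\cap\big(\{|\operatorname{Im}z|<1\}\cup\{\pm\operatorname{Re}z>\eta/4\}\cup\mathbb D(z_0,\eta/2)\big),$$
where $\mathbb D(z,r)$ is an open disc. Let $F_\pm$ be the continuations of $F$ to these domains. By the argument principle, on $\mathbb D(z_0,\eta/2)$,
$$F_+-F_-=-2\pi iJ,\qquad J:=\sum_{s:\,|c_sz_0|>\pi/2}\mu_s.$$
The sum is nonempty, and the student is uniform at $0$. Hence $J(0)\ge1/N$.

On $\Omega_\pm$, each $c_sz$ is at distance at least $c/N$ from the zeros of $\cosh$. For $|c_s|\le1/(B+10)$ this follows from $|c_sz|\le1$. For the other states it follows from the choice of $\eta$. Thus $|\tanh(c_sz)|\le CN$. Integrating along paths of bounded length gives the same bound for the logarithms. So $F_\pm$ and $J$ are bounded on these domains by $M=(CN)^{H+2}$.

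*Propagation.* Let $\nu$ be the order of $F$ at $z^\dagger$. Schwarz's lemma gives $|F|\le M4^{-\nu}$ on $\mathbb D(z^\dagger,1/4)$.

In either domain, join this disc to $\mathbb D(z_0,\eta/8)$ by following the real axis to $\pm1$, moving vertically to $z_0\pm1$, and then horizontally to $z_0$. Use discs with radii comparable to their distance from the boundary. This gives a chain of at most $L=\lceil C\log N\rceil$ steps in which each disc has its fourfold dilate in the domain and lies in the double of its neighbors. The same holds starting from $\mathbb D(0,1/4)$.

By Hadamard's three-circle theorem, a bound $M\epsilon$ on one disc gives $M\sqrt\epsilon$ on the next. Thus $F_+$, $F_-$ and hence $J$ are bounded by $M4^{-\nu2^{-L}}$ on $\mathbb D(z_0,\eta/8)$. Propagating the bound on $J$ back to $0$ gives
$$1/N\le M4^{-\nu4^{-L}}.$$
Therefore $\nu\le4^L\log_4(MN)\le N^C$. ∎

## E Proofs in Section 5

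Fix a valley instance of order $p$. Let the unit vector $v$ span the kernel of $\nabla^2\Delta(0)$. In the coordinates of Lemma B.3, $\partial_vx_i(0)=0$ for $i\ge2$. Also, $(v^\top\theta,x_2,\dots,x_d)$ is a local coordinate system. It follows that, near $0$,
$$\Delta\le C(\|\nabla\Delta\|^2+\|\theta\|^{2p}),\qquad|v^\top\nabla\Delta|\le C\|\theta\|\sqrt\Delta,\qquad\|\theta\|\le C(|v^\top\theta|+\sqrt\Delta).\tag{10}$$
The same coordinates and uniqueness give
$$\operatorname{vol}\{\theta\in\Theta:\Delta(\theta)\le y\}\le Cy^{(d-1)/2}\qquad(y>0).\tag{11}$$

Let $\beta$ be the gradient of $w\mapsto v^\top\nabla_\theta C_w(0)$ at $w^\star$. By (4), its first $h$ coordinates equal $-\lambda\,\partial_v\ell(0)$, so $\beta\ne0$.

All students are uniform on the source prompt. We may therefore generate the sequence $(w_t)$ first and condition on it. Call a round a *jump* if the uniform candidate is selected. Put
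$$r=T^{-1/(2p)},\qquad n=\lfloor rT^{\min\{d-1,2\}/4}\rfloor.$$

**Lemma E.1.** Let $p\ge3$ and fix $M$. Suppose $T/2\le t\le T$, $\|\theta_t\|\le Mr$ and $\|w_t-w^\star\|\le M/\sqrt T$. With conditional probability $1-o(1)$, there is no jump in rounds $t+1,\dots,t+n$, and
$$v^\top\theta_{t+j}=v^\top\theta_t-\alpha j\,\beta^\top(w_t-w^\star)+o(r)\qquad(0\le j\le n).\tag{12}$$
Both error terms are uniform under these conditions.

*Proof.* If $d=1$, then $n=0$. Let $d\ge2$. Consider the iteration $\vartheta_j$ that starts at $\theta_t$ and always keeps the gradient candidate. Couple it with IterCaL until the first jump.

By (1), $\|w_{t+j}-w_t\|=O(n/T)=o(T^{-1/2})$. Put $\epsilon=T^{-1/2}(\log T)^p$. Hoeffding's inequality shows that, with probability $1-o(1)$, every gradient sampling error has norm at most $\epsilon$. These errors are martingale differences with total variance $O(n/T)=o(r^2)$. By the maximal inequality, all their partial sums are $o(r)$ with probability $1-o(1)$. We work on these two events.

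While $\|\vartheta_j\|\le r\log T$, the next step is not projected, and
$$\vartheta_{j+1}=\vartheta_j-\alpha(\nabla\Delta(\vartheta_j)+E_j),\qquad\|E_j\|\le2\epsilon.$$
Write $\Delta_j=\Delta(\vartheta_j)$. Smoothness and (10) give
$$\Delta_{j+1}\le\Delta_j-\tfrac\alpha2\|\nabla\Delta(\vartheta_j)\|^2+\tfrac\alpha2\|E_j\|^2\le(1-c)\Delta_j+C\epsilon^2.$$
Since $\Delta_0=O(r^2)$,
$$\sqrt{\Delta_j}\le C\big((1-c)^{j/2}r+\epsilon\big).\tag{13}$$

By (10), the terms $|v^\top\nabla\Delta(\vartheta_j)|$ sum to at most $Cr(\log T)(r+n\epsilon)=o(r)$. The calibration part of $v^\top E_j$ is $\beta^\top(w_t-w^\star)+o(T^{-1/2})$. This proves (12) for $\vartheta_j$, up to and including its first exit from the ball of radius $r\log T$. But (10), (12) and (13) give $\|\vartheta_j\|=O(r)$, so no exit occurs.

It remains to exclude jumps. The calibrated and true costs differ uniformly by $O(T^{-1/2})$. By Hoeffding's inequality, a uniform candidate with gap above $\Delta_j+\epsilon$ beats $\vartheta_j$ with probability at most $T^{-2}$. By (11), the total jump probability is at most
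$$\sum_{j\le n}\big[C(\Delta_j+\epsilon)^{(d-1)/2}+T^{-2}\big].$$
By (13), this is $O(r+n\sqrt\epsilon)$ for $d=2$ and $O(r^2+n\epsilon)$ for $d\ge3$. Both tend to zero. ∎

**Proof of Theorem 5.1.** In high dimension, calibration error moves the student along the valley. In low dimension, jumps do so.

*Case $d\ge3$.* By (2), for some $M$, the event
$$\|w_T-w^\star\|\le M/\sqrt T,\qquad|\beta^\top(w_T-w^\star)|\ge4/(\alpha\sqrt T)$$
has probability bounded away from zero. Suppose it holds and $\|\theta_T\|<r$. Since $n\sim r\sqrt T$, Lemma E.1 gives $\|\theta_{T+n}\|\ge r$ with probability $1-o(1)$. Therefore
$$\mathbb E\mathcal K(\theta_T)+\mathbb E\mathcal K(\theta_{T+n})\ge cr^2=cT^{-1/p},$$
which implies the claim.

*Case $d\le2$.* By (1), there is $M$ such that, with probability at least $1/2$, we have $\|w_t-w^\star\|\le M/\sqrt T$ for all $T-n\le t\le T$. Condition on such a calibration sequence, and let
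$$\mathcal V=\{\theta\in\Theta:\ r\le v^\top\theta\le2r,\ \Delta(\theta)\le T^{-1/2}\}.$$
In the coordinates $(v^\top\theta,x_2,\dots,x_d)$, this set contains a box of volume $crT^{-(d-1)/4}$. Its points have norm $O(r)$ by (10).

A uniform candidate in $\mathcal V$ beats any gradient candidate with probability at least $c$. Indeed, their score difference averages $t+1$ independent, identically distributed bounded variables with mean at most $CT^{-1/2}$. Their variance is at least that of the uniform candidate's summand, which converges to the variance of $\lambda\log(q_0/\pi^\star)$. This limit is positive, since otherwise $q_0=\pi^\star$ on the target prompts and $p^\star=1$. The Berry–Esseen theorem gives the assertion.

For $T-n\le t\le T$, let $\mathcal E_t$ be the event that round $t$ jumps into $\mathcal V$, no further jump occurs through round $T$, and $v^\top\theta_T\ge r/2$. The drift in (12) is now $O(n/\sqrt T)=o(r)$. Lemma E.1 therefore gives $\Pr(\mathcal E_t)\ge crT^{-(d-1)/4}$.

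These events are disjoint, and there are $n+1\ge rT^{(d-1)/4}$ of them. Hence $\Pr(\|\theta_T\|\ge r/2)\ge cr^2$, and $\mathbb E\mathcal K(\theta_T)\ge cr^4=cT^{-2/p}$. ∎

**Proof of Theorem 5.3.** *Lower bound.* The function
$$V(\delta)=\max_{\theta\in\Theta}\big[\delta^\top\ell(\theta)-G(\theta)+G(0)\big]$$
is convex, hence differentiable almost everywhere. At a point of differentiability, every maximizer satisfies $\ell(\theta)=\nabla V(\delta)$. Since $\ell$ is injective, the oracle is then unique.

Choose $i$ with $\partial_v\ell_i(0)\ne0$. For small $\sigma>0$, choose $\delta$ within $\sigma^2$ of $\sigma e_i$ so that $V$ is differentiable at both $\pm\delta$. Let $\theta_\pm$ be the corresponding oracles.

We have $\ell(0)=0$. Moving a distance $c\sigma^{1/(2p-1)}$ along the $x_1$-axis, in the appropriate direction, shows that $V(\pm\delta)\ge c\sigma^{2p/(2p-1)}$. Since $G\ge G(0)$, we also have $\pm\delta^\top\ell(\theta_\pm)\ge V(\pm\delta)$. Adding these inequalities gives
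$$\|\ell(\theta_+)-\ell(\theta_-)\|\ge c\sigma^{1/(2p-1)}.$$
By (5), the two losses of any output policy sum to at least $c\sigma^{2/(2p-1)}$.

By (4), the two feedback means for any query differ by $O(\sigma)$. They are bounded away from $0$ and $1$, because the rewards lie in $[1/4,3/4]$. The KL between the two transcript laws is therefore at most $CT\sigma^2$. Take $\sigma=c_0/\sqrt T$, with $c_0$ small enough that $\pm\delta\in\mathcal N_T$ and the total variation distance is at most $1/2$. The two expected losses then sum to at least $cT^{-1/(2p-1)}$.

*Upper bound.* For $w\in W$, let $\theta_w$ minimize $C_w$. Flatness and joint smoothness in $(w,\theta)$ give
$$c\|\theta_w\|^{2p}\le\Delta(\theta_w)\le(C_{w^0}-C_w)(\theta_w)-(C_{w^0}-C_w)(0)\le C\|w-w^0\|\,\|\theta_w\|.$$
Thus $\|\theta_w\|\le C\|w-w^0\|^{1/(2p-1)}$.

Run IterCaL for $T$ rounds and return the student with parameter $\theta_{w_T}$. By (1), $\mathbb E_\delta\|w_T-w^0\|^2\le C/T$ uniformly over $\mathcal N_T$. The KL between two students is at most a constant times their squared parameter distance. Applying the preceding bound to $w_T$ and $w^\delta$, followed by Jensen's inequality, gives expected loss at most $CT^{-1/(2p-1)}$. ∎
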